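# Kernel Density Estimation in Cube-Root Time for All LSHable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Indyk and Wagner (2019) showed that, for any kernel whose square root is approximately a hash collision probability, densities of size at least $\tau$ can be estimated to relative error $\epsilon$ in time $O(\tau^{-1/2}\epsilon^{-2})$ and linear space. Faster algorithms have since been found for particular kernels, but they rely on the geometry of the underlying metric.

Under the original hypothesis alone, we reduce the query time to $\tilde O(\tau^{-1/3}\epsilon^{-4/3}+\epsilon^{-2})$, with essentially the same space and preprocessing time. The exponent $1/3$ is optimal for algorithms that access the kernel and the hash family as black boxes. More precisely, we determine the number of evaluations such algorithms need, up to a constant factor for approximate hash families and a polylogarithmic factor for exact ones. For exact families we also obtain query time $O(\tau^{-1/2}\epsilon^{-1})$. For the Laplacian kernel, our methods improve on the specialized near-linear space data structures whenever $\epsilon\le\tau^{0.085}$.

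## 1 Introduction

Let $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ be a kernel and $X\subset\mathbb R^d$ a dataset. Many procedures in statistics and machine learning repeatedly evaluate the *kernel density*

$$\mathrm{KDE}_X(y)=\frac1{|X|}\sum_{x\in X}k(x,y).$$

A pass over $X$ for every query $y$ is often too slow. One therefore settles for a $(1\pm\epsilon)$-approximation, under the promise that $\mathrm{KDE}_X(y)\ge\tau$. Averaging over $O(1/(\tau\epsilon^2))$ random data points achieves this, and a data structure of that size is said to use *linear space*.

Charikar and Siminelakis [CS17] showed that locality-sensitive hashing (LSH) gives faster queries. Their Hashing-Based Estimators (HBE) need only a distribution $H$ over hash functions and a number $M\ge1$ such that, for all $x,y$,

$$M^{-1}k(x,y)^{1/2}\le\Pr_{h\sim H}[h(x)=h(y)]\le M\,k(x,y)^{1/2}.\tag{1}$$

A query then costs $O(M^3/(\sqrt\tau\epsilon^2))$ kernel and hash evaluations. The main theorem of Backurs, Indyk and Wagner [BIW19] attains this cost while storing only $O(M^3/(\tau\epsilon^2))$ points and hash values. To our knowledge it is still the best result under hypothesis (1). For example, it is the bound that [GW26] applies to newly constructed hash families.

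Table 1: Bounds for kernels satisfying (1). Here $M$ is constant, evaluations and stored objects have unit cost, and logarithmic factors are omitted.

| Result | Query time | Space |
|---|---|---|
| Random sampling | $\tau^{-1}\epsilon^{-2}$ | $\tau^{-1}\epsilon^{-2}$ |
| [CS17] | $\tau^{-1/2}\epsilon^{-2}$ | $\tau^{-3/2}\epsilon^{-4}$ |
| [BIW19] | $\tau^{-1/2}\epsilon^{-2}$ | $\tau^{-1}\epsilon^{-2}$ |
| Theorem 1 | $\tau^{-1/3}\epsilon^{-4/3}+\epsilon^{-2}$ | $\tau^{-1}\epsilon^{-2}$ |
| Theorem 2 ($M=1$) | $\tau^{-1/2}\epsilon^{-1}$ | $\min\{\tau^{-1}\epsilon^{-2},\tau^{-3/2}\epsilon^{-1}\}$ |
| Black-box lower bound ($M\ge2$) | $\tau^{-1/3}\epsilon^{-2/3}+\epsilon^{-2}$ | any |
| Black-box lower bound ($M=1$) | $\tau^{-1/3}\epsilon^{-2/3}+\tau^{-1/4}\epsilon^{-1}$ | any |

**Our results.** We improve the dependence on both $\tau$ and $\epsilon$ without strengthening the hypothesis. Let $T_k$ and $T_H$ be the times to evaluate the kernel and a hash function. Let $S_X$ and $S_H$ be the sizes, in words, of a point and a hash value. Put $\lambda=\log_2(2/\tau)$.

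**Theorem 1.** *Suppose $k$ satisfies (1). For all $\tau\in(0,1)$ and $\epsilon\in(0,\frac12]$, there is a KDE data structure with these guarantees:*

- *The expected preprocessing time is $O\big(\frac{M^2(T_H+\lambda)}{\tau\epsilon^2}\big)$.*
- *The space is $O\big(\frac{M^2(S_X+S_H+\lambda)}{\tau\epsilon^2}\big)$.*
- *A query makes $O(E)$ kernel and hash evaluations and runs in time*

$$O\Big((T_k+T_H)\,E+\frac{M^2}{\tau^{1/3}\epsilon^{4/3}}\Big),\qquad\text{where}\quad E=\Big(\frac{M^2}{\tau\epsilon^2}\Big)^{1/3}+\frac{M^4\lambda}{\epsilon^2}.$$

In high dimensions, where $S_X,T_H\ge\lambda$, the first two bounds are those of [BIW19] divided by $M$. The query bound is never worse than theirs for $M\le\tau^{-1/4}$, and for larger $M$ random sampling beats both. Unlike HBE, the algorithm does not need to compute collision probabilities.

When the hash family is exact, the term $\epsilon^{-2}$ can be avoided.

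**Theorem 2.** *Suppose (1) holds with $M=1$ or, more generally, that $k$ itself is the collision probability of a hash family. Then there is a KDE data structure with query time $O\big(\frac{T_k+T_H}{\epsilon\sqrt\tau}\big)$, expected preprocessing time $O\big(\frac{T_H}{\tau\epsilon^2}\big)$, and space*

$$O\Big(\frac{S_X+S_H}{\epsilon\sqrt\tau}+\min\Big\{\frac1{\tau\epsilon^2},\frac1{\tau^{3/2}\epsilon}\Big\}\Big).$$

We also determine how much hypothesis (1) can yield. Let $Q(\tau,\epsilon,M)$ be the least number of evaluations per query made by a black-box data structure that works for all $k,H$ satisfying (1). Space and preprocessing are unrestricted (see Section 4).

**Theorem 3.** *There is an absolute constant $c_0>0$ such that for all $\tau,\epsilon\le c_0$:*

*(a) For every $M\ge2$,*
$$Q(\tau,\epsilon,M)=\Theta\Big(\min\Big\{\Big(\frac{M^2}{\tau\epsilon^2}\Big)^{1/3}+\frac{M^4}{\epsilon^2},\ \frac1{\tau\epsilon^2}\Big\}\Big).$$

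*(b) With $\Phi=(\tau\epsilon^2)^{-1/3}+\tau^{-1/4}\epsilon^{-1}$, the quantity $Q(\tau,\epsilon,1)$ is $O(\Phi)$ and $\Omega(\Phi/\log^{3/2}(1/\epsilon))$.*

Thus for $2\le M\le\tau^{-1/4}$, the evaluation count in Theorem 1 is optimal in all three parameters, up to the factor $\lambda$. For constant $M\ge2$ and unit-cost evaluations, the running time is also optimal up to $\lambda$ when $\epsilon$ is a small constant or $\epsilon\le\sqrt\tau$. Between these regimes, we do not know whether the $\tau^{-1/3}\epsilon^{-4/3}$ table operations are necessary.

**Our techniques.** Points with kernel value about $w$ only need to be represented by a sample of size about $w/(\tau\epsilon^2)$, provided that we can locate them in that sample. This observation is the basis of [CKNS20], where each distance scale has a near neighbor structure tuned to it. Hypothesis (1) offers no distances and only one hash family, so there is little to tune.

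We let the hash functions assign the scales. We draw one long sequence of random data points and two sequences of hash functions. The *rank* of a point is the time by which it has collided with the query in both hash sequences. A point of rank $r$ is counted only if it lies in the first $1/r^2$ fraction of the sample. The resulting estimator is unbiased for *every* outcome of the hash functions. Hence we need not average over $\epsilon^{-2}$ independent sets of tables. Small ranks are found in tables keyed by pairs of hash values, and intermediate ranks in tables keyed by single values. Large ranks are handled by a short uniform sample. Balancing these three costs gives the exponent $1/3$.

Theorem 2 uses a control variate. We evaluate the kernel on a sample that is far too small, and use hash counters to estimate the error of that sample.

### 1.1 Related work

The closest works are [CS17, BIW19] and that of Charikar, Kapralov, Nouri and Siminelakis [CKNS20]. The last achieves query time roughly $\epsilon^{-2}\tau^{-\alpha}$, with $\alpha=0.173$ for the Gaussian kernel and $\alpha=0.1$ for the exponential kernel. As noted in [GW26], its framework gives $\alpha=1/4$ for $e^{-\|x-y\|_p}$ with $1\le p<2$. These results use more than (1), so they are consistent with Theorem 3. For those particular kernels and constant $\epsilon$, we do not improve on them. Section 3.2 compares the bounds for smaller $\epsilon$.

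Linear dependence on $1/\epsilon$ was previously obtained through discrepancy. Phillips and Tai [PT20] get query time about $\mathrm{poly}(d)/(\tau\epsilon)$ for a broad class of positive definite kernels. Charikar, Kapralov and Waingarten [CKW24] make the dependence on $1/\tau$ polylogarithmic for smooth radial kernels, a class that excludes exponentially decaying ones.

We borrow several tools. Keying tables by all pairs from a small pool of hash functions is a known device in near neighbor search (see [Chr19]). The loss caused by integer concatenation lengths in LSH was studied in [Ahl20]. Our search over guesses of the density is a form of the adaptive procedure of [CS17]. Theorem 2 combines the classical method of control variates with the counter arrays of [LS18, CS20], CountSketch [CCF02], and the idea from [BIW19] of giving each table its own sample.

## 2 Preliminaries

**The problem.** We use the same notion of approximation as the works above.

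**Definition 4.** *A KDE data structure is built at random from $X,\tau,\epsilon$. For each fixed $y$ with $\mathrm{KDE}_X(y)\ge\tau$, it returns a value in $(1\pm\epsilon)\mathrm{KDE}_X(y)$ with probability at least $2/3$.*

**Notation.** For a fixed query $y$, write $\mu=\mathrm{KDE}_X(y)$, $k_x=k(x,y)$ and $p_x=\Pr_h[h(x)=h(y)]$. The symbol $\operatorname{avg}$ denotes the mean over $x\in X$. By (1) and Jensen's inequality,

$$k_x\le M^2p_x^2,\qquad \operatorname{avg}p_x^2\le M^2\mu,\qquad \operatorname{avg}p_x\le M\sqrt\mu.\tag{2}$$

**Cost model.** A word holds a number or an index, and $T_H\ge S_H\ge1$. Tables are static dictionaries [FKS84]. They have linear size, linear expected construction time, and lookup time proportional to the key length. As in [BIW19], drawing a random data point takes constant time, and we do not charge for drawing or storing the functions from $H$.

**Divisible kernels.** Some kernels have more structure than (1) requires.

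**Definition 5.** *A kernel $k$ is divisible if $k^\gamma$ is the collision probability of a hash family for every $\gamma\in(0,1]$. In this case $T_H$ and $S_H$ denote bounds valid for all of these families.*

The Laplacian kernel $e^{-\|x-y\|_1/\sigma}$ is the collision probability of random binning [RR07], with $T_H,S_H=O(d)$ at every bandwidth $\sigma$. Taking a power only changes the bandwidth, so this kernel is divisible.

## 3 The Data Structure

In [BIW19], each table holds an independent sample and contributes one random point from the bin of the query. Our tables hold nested prefixes of a single sample, and we read the bins of the query in full.

Let $G$ be the set of powers of two in $(\tau/4,1]$. For each guess $g\in G$ of the density, we build the estimator $Z_g$ of Algorithm 1. A query tries the guesses in decreasing order and returns the first $Z_g$ with $Z_g\ge g$. The parameters for guess $g$ are

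$$N=\Big\lceil\frac{1600M^2}{g\epsilon^2}\Big\rceil,\qquad \rho=M\sqrt g,\qquad n_r=\Big\lceil\frac N{r^2}\Big\rceil,$$

$$m=\big\lceil\min\{N^{1/3},1/\rho\}\big\rceil,\qquad u=\big\lceil\min\{(N\rho)^{1/3},1/\rho\}\big\rceil.$$

We have $u\le m$. This is clear if $\rho\le1$, and otherwise both equal $1$.

---

**Algorithm 1: The estimator for guess $g$**

**Preprocessing.**

1. Independently draw uniform $x_1,\dots,x_N\in X$ and $h_1,\dots,h_m,h'_1,\dots,h'_m\sim H$.
2. For each $a\le m$, evaluate $h_a$ and $h'_a$ on $x_1,\dots,x_{n_a}$. Store dictionaries that give each resulting value a one-word name.
3. *Single tables.* For each $a\le m$, bin the indices $i\le n_{\max\{a,u\}}$ by $h_a(x_i)$. Build a second such table with $h'_a$.
4. *Pair tables.* For all $a,b\le u$, bin the indices $i\le n_{\max\{a,b\}}$ by the names of $(h_a(x_i),h'_b(x_i))$.

**Query.**

1. Evaluate the $2m$ functions on $y$ and look up the names. Read the bin of $y$ in every table. A value without a name has empty bins.
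2. Say that $(a,b)$ *witnesses* $i$ if $i$ was read in pair table $(a,b)$, or in both of the single tables of $h_a$ and $h'_b$. Let $r_i$ be the least value of $\max\{a,b\}$ over the witnesses of $i$, or $m$ if there are none.
3. Return $Z_g=\sum_{i:\ i\le n_{r_i}}k(x_i,y)/n_{r_i}$.

---

To compute $r_i$, it suffices to record the first single table of each kind, and the best pair table, in which $i$ was read. The final sum involves only indices that were read or are at most $n_m$. Theorem 1 is proved in Appendix A.

**Example.** Take $M=1$, constant $\epsilon$ and $g\approx\tau$. Then $N\approx1/\tau$, $u\approx\tau^{-1/6}$ and $m\approx\tau^{-1/3}$. Suppose that a $\tau/w$ fraction of the points have kernel value $w$ and the rest have value $0$. A contributing point first collides with $y$ after about $w^{-1/2}$ hash functions. The corresponding prefix has length about $w/\tau$, just enough to contain a few contributing points.

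If $w\ge\tau^{1/3}$, these points are found in the $u^2\approx\tau^{-1/3}$ pair tables. If $\tau^{2/3}<w<\tau^{1/3}$, they are found in the single tables. If $w\le\tau^{2/3}$, they are common enough to appear among the first $n_m\approx\tau^{-1/3}$ samples, which are always evaluated.

### 3.1 Exact Hash Families

Suppose $k(x,y)=\Pr_{f\sim\mathcal F}[f(x)=f(y)]$. If (1) holds with $M=1$, we can take $f$ to be a pair of independent functions from $H$. Let $T=\lceil4/(\epsilon\sqrt\tau)\rceil$, and let $B$ be the least power of two with $B\ge1/\tau$.

---

**Algorithm 2: A small sample corrected by counters**

**Preprocessing.** Draw and store independent uniform points $z_1,\dots,z_T\in X$. Then, independently for $j=1,\dots,T$:

1. Draw $f_j\sim\mathcal F$ and fresh uniform points $x_{j,1},\dots,x_{j,T}\in X$. For each hash value $v$, let
$$c_j(v)=|\{i:f_j(x_{j,i})=v\}|-|\{i:f_j(z_i)=v\}|.$$
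2. Draw two independent maps on hash values, $\phi_j$ into $[B]$ and $\chi_j$ into $\{\pm1\}$, each uniform and pairwise independent.
3. Store $\phi_j$, $\chi_j$ and the nonzero counters $C_j[b]=\sum_{v:\,\phi_j(v)=b}\chi_j(v)c_j(v)$. Discard the points $x_{j,i}$.

**Query.** Let $v_j=f_j(y)$ and $Y_j=\chi_j(v_j)\,C_j[\phi_j(v_j)]$. Return
$$Z=\frac1T\sum_{i=1}^Tk(z_i,y)+\frac1{T^2}\sum_{j=1}^TY_j.$$

---

A query makes $2T$ evaluations, yet $Z$ has variance $O(\mu/T^2)$. This is the bound one gets for a uniform sample of $T^2$ points. The proof is in Appendix B.

### 3.2 The Laplacian Kernel

For a divisible kernel, each prefix can be hashed with its own power of $k$. Appendix C shows that this gives the following.

**Theorem 6.** *Let $k$ be divisible, and let $\epsilon=\tau^a\le\frac12$ with $0<a\le\frac12$. There is a KDE data structure with space $O\big(\frac{S_X+\lambda S_H}{\tau\epsilon^2}\big)$, expected preprocessing time $O\big(\frac{\lambda T_H}{\tau\epsilon^2}\big)$, and query time $O\big((T_k+T_H)\,\lambda^2\,\tau^{-(1/2+a)^2}\big)$.*

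For $a\ge\frac12$, Theorem 2 gives the exponent $\frac12+a$. In their respective ranges, both exponents are at most $\frac14+\frac32a$.

**Corollary 7** (Laplacian KDE). *Let $\epsilon=\tau^a\le\frac12$ and $z=\frac12+a$. The Laplacian kernel has a KDE data structure with space and expected preprocessing time $O(d\lambda/(\tau\epsilon^2))$, and query time*

$$O\big(d\lambda^2\,\tau^{-\min\{z,z^2\}}\big)\le O\Big(\frac{d\lambda^2}{\tau^{1/4}\epsilon^{3/2}}\Big).$$

For every $a>0$, this exponent is smaller than both $\frac14+2a$ [CKNS20, GW26] and $1+a$ [PT20]. One could also transfer the Gaussian result of [CKNS20] by embedding $\ell_1$ into squared $\ell_2$. Even if the embedding is free, this gives the exponent $0.173+2a$, and ours is smaller for all $a\ge0.085$.

The kernels $e^{-\|x-y\|_p/\sigma}$ with $1<p\le2$ are exact collision probabilities on $[-1,1]^d$ at every bandwidth [GW26, Theorem 1.2]. They are therefore divisible, and the same evaluation counts hold for them. For $p=2$, our exponent is below the $0.1+2a$ of [CKNS20] for all $a\ge0.19$.

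## 4 Lower Bounds

**The model.** A *black-box data structure* receives $X,\tau,\epsilon,M$ and has access to independent functions $h_1,h_2,\ldots\sim H$. One *evaluation* returns $k(z,z')$, or $\Pr_h[h(z)=h(z')]$, or $h_t(z)$. The algorithm may choose any points $z,z'\in\mathbb R^d$ and any index $t$.

Preprocessing may use any finite number of evaluations, and computation and storage are free. Definition 4 must hold for every pair $k,H$ satisfying (1). The cost is the worst-case number of evaluations made by a query, and $Q(\tau,\epsilon,M)$ is the least possible cost. The model contains random sampling, the general algorithms of [CS17, BIW19], and Algorithms 1 and 2. It does not restrict algorithms designed for one particular kernel.

**The hard instances.** For the exponent $1/3$, hide a few points of kernel value about $\tau^{2/3}$ among $\tau^{-1/3}$ mutually unrelated points. Either kind of evaluation then exposes a hidden point with probability only about $\tau^{1/3}$.

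For the term $M^4/\epsilon^2$, observe that (1) allows the kernel values $1$ and $M^{-4}$ to have the same collision probability. For the term $\tau^{-1/4}\epsilon^{-1}$, we encode the Gap-Hamming problem in an exact hash family. Appendix D contains these arguments and the matching upper bounds.

## A Proof of Theorem 1

We start with two lemmas that are also used in Appendix C.

**Lemma 8.** *Let $x_1,\dots,x_N$ be independent uniform points of $X$. Let $s:X\to\{1,\dots,N\}$ be a random function independent of them. Call $i$ active if $i\le s(x_i)$, and put $Z=\sum_{i\text{ active}}k_{x_i}/s(x_i)$. Then*

$$\mathbb E Z=\mu,\qquad \operatorname{Var}Z\le\operatorname{avg}\big(k_x^2\,\mathbb E[1/s(x)]\big).$$

*Proof.* Condition on $s$. The $N$ variables $\mathbf 1[i\le s(x_i)]\,k_{x_i}/s(x_i)$ are independent. For each $x$, exactly $s(x)$ indices satisfy $i\le s(x)$. Hence their means sum to $\operatorname{avg}k_x=\mu$, and their second moments sum to $\operatorname{avg}(k_x^2/s(x))$. The conditional mean does not depend on $s$, so $\operatorname{Var}Z=\mathbb E\operatorname{Var}(Z\mid s)$. ∎

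**Lemma 9.** *Let $\mu\in[\tau,1]$ and $\epsilon\le\frac12$. For each $g\in G$, let $Z_g\ge0$ have mean $\mu$ and variance at most $\epsilon^2g\mu/400$. Try the guesses in decreasing order, and return the first $Z_g$ with $Z_g\ge g$ (or $0$ if there is none). With probability at least $0.8$, the output lies in $(1\pm\epsilon)\mu$ and only guesses $g>\mu/4$ are tried.*

*Proof.* By Markov's inequality, the probability that some $g>20\mu$ has $Z_g\ge g$ is at most $\sum_{g>20\mu}\mu/g\le0.1$. By Chebyshev's inequality, the probability that some $g\le20\mu$ has $|Z_g-\mu|>\epsilon\mu$ is at most $\sum_{g\le20\mu}g/(400\mu)\le0.1$.

Suppose neither event occurs. The set $G$ contains some $g^*\in(\mu/4,\mu/2]$, and $Z_{g^*}\ge\mu/2\ge g^*$. So the search stops at a guess in $[g^*,20\mu]$, where the estimate is accurate. ∎

It therefore suffices to bound the *expected* total cost of the guesses $g>\mu/4$, by quantities that do not depend on $\mu$. We abort the query if its evaluation count or its running time exceeds $20$ times the corresponding bound. This gives worst-case bounds and success probability at least $0.7$.

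**What Algorithm 1 computes.** Fix $g$. For the analysis, extend both hash sequences indefinitely. Let $A(x)$ be the least $a$ with $h_a(x)=h_a(y)$, and define $A'(x)$ likewise from the functions $h'_b$. The rank of $x$ is

$$R(x)=\min\{m,\max\{A(x),A'(x)\}\}.$$

We claim that $Z_g$ is the estimator of Lemma 8 with $s(x)=n_{R(x)}$.

Every witness $(a,b)$ of $i$ has $a\ge A(x_i)$ and $b\ge A'(x_i)$, so $r_i\ge R(x_i)$. Since $n_r$ is non-increasing in $r$, every index counted by the algorithm is active.

Conversely, let $i$ be active, and write $A,A',R$ for the values at $x_i$. We show that $r_i=R$. This is immediate if $R=m$. Otherwise $R=\max\{A,A'\}$ and $i\le n_R$, and there are two cases.

- If $R\le u$, pair table $(A,A')$ contains $i$.
- If $R>u$, then $\max\{A,u\}\le R$ and $\max\{A',u\}\le R$, so the single tables of $h_A$ and $h'_{A'}$ both contain $i$.

In either case $(A,A')$ witnesses $i$, which proves the claim.

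**Variance.** If $k_x>0$, then $A(x)$ and $A'(x)$ are geometric with parameter $p_x>0$. Each has second moment at most $2/p_x^2$. Hence

$$\mathbb E\frac1{n_{R(x)}}\le\frac{\mathbb E[A(x)^2+A'(x)^2]}N\le\frac4{Np_x^2}.$$

Lemma 8 and (2) give $\operatorname{Var}Z_g\le4M^2\mu/N\le\epsilon^2g\mu/400$. Thus Lemma 9 applies.

**Preprocessing time and space.** Since $N\ge1600$, we have $m^2\le4N^{2/3}\le N$, and so $n_r\le2N/r^2$ for $r\le m$. Also $m\le\lceil2/\sqrt\tau\rceil$. Consequently

$$\sum_{a\le m}n_a=O(N),\qquad \sum_{a\le m}n_{\max\{a,u\}}\le\frac{4N}u,\qquad \sum_{a,b\le m}n_{\max\{a,b\}}\le\sum_{r\le m}\frac{4N}r=O(\lambda N).\tag{3}$$

We store $N$ points, compute and store $O(N)$ hash values, and create $O(\lambda N)$ table entries of $O(1)$ words each. Summed over $g\in G$, the values of $N$ total $O(M^2/(\tau\epsilon^2))$. This proves the first two items of the theorem.

**Evaluations.** Fix $g>\mu/4$. The query makes $2m=O(N^{1/3})$ hash evaluations, and one kernel evaluation per active index.

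If $i>n_m$ is active, then for some $a,b\le m$ we have $i\le n_{\max\{a,b\}}$ and $x_i$ collides with $y$ under both $h_a$ and $h'_b$. For fixed $i,a,b$, this double collision has probability $\operatorname{avg}p_x^2\le M^2\mu$. Moreover $n_m\le2N/m^2\le2(N^{1/3}+N\rho^2)$. By (3), the expected number of evaluations is

$$O\big(N^{1/3}+N\rho^2+\lambda NM^2\mu\big)=O\Big(\Big(\frac{M^2}{g\epsilon^2}\Big)^{1/3}+\frac{M^4}{\epsilon^2}+\frac{M^4\lambda}{\epsilon^2}\cdot\frac\mu g\Big).\tag{4}$$

Now sum over the $O(\lambda)$ guesses $g>\mu/4\ge\tau/4$. The first and third terms form geometric series, so the total is $O(E)$.

**Query time.** Looking up a name costs $O(T_H)$, which we charge to the hash evaluation. What remains is constant time per table and per index read.

There are $2m+u^2$ tables, and $u^2=O((N\rho)^{2/3})$. By (3), the bins of $y$ in the pair tables have expected total size $O(\lambda NM^2\mu)$. By (2), (3) and $\mu<4g$, its bins in the single tables have expected total size at most

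$$\frac{8N}u\,M\sqrt\mu\le\frac{16N\rho}u\le16\big((N\rho)^{2/3}+N\rho^2\big).$$

The only term not already present in (4) is $(N\rho)^{2/3}=O(M^2g^{-1/3}\epsilon^{-4/3})$. Its sum over the guesses is $O(M^2\tau^{-1/3}\epsilon^{-4/3})$. ∎

## B Proof of Theorem 2

Condition on everything except $\phi_j$ and $\chi_j$. Pairwise independence gives

$$\mathbb E_{\phi_j,\chi_j}Y_j=c_j(v_j),\qquad \mathbb E_{\phi_j,\chi_j}Y_j^2\le c_j(v_j)^2+\frac1B\sum_vc_j(v)^2.\tag{5}$$

**Expectation.** Let $\mathbf z=(z_1,\dots,z_T)$. Given $\mathbf z$, the variables $Y_1,\dots,Y_T$ are independent and identically distributed. By (5), their mean is $T\mu-\sum_ik(z_i,y)$. Hence $\mathbb E[Z\mid\mathbf z]=\mu$ for every $\mathbf z$.

**Variance.** It follows that $\operatorname{Var}Z=\mathbb E\operatorname{Var}(Z\mid\mathbf z)\le T^{-3}\,\mathbb EY_1^2$.

To bound this moment, condition on $f_1$ instead, and let $q_v$ be the fraction of $X$ that $f_1$ maps to $v$. Then $c_1(v)$ is the difference of two independent $\mathrm{Binomial}(T,q_v)$ variables, so its second moment is at most $2Tq_v$. We have $\sum_vq_v=1$ and $\mathbb E\,q_{f_1(y)}=\mu$. Thus (5) gives

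$$\mathbb EY_1^2\le2T(\mu+1/B)\le4T\mu.$$

Therefore $\operatorname{Var}Z\le4\mu/T^2\le\epsilon^2\mu^2/4$. By Chebyshev's inequality, the query succeeds with probability at least $3/4$.

**Resources.** Preprocessing makes $2T^2$ hash evaluations. A query makes $2T$ evaluations and $T$ lookups. Each of $\phi_j,\chi_j$ occupies $O(S_H)$ words and is evaluated in $O(S_H)$ time. We store $T$ points, and at most $\min\{2T,B\}$ counters for each $j$. These are the stated bounds. ∎

## C Proof of Theorem 6

Let $z=\frac12+a$ and $L=\tau^{-z^2}$. Since $2a=2z-1\le z^2$, we have $\epsilon^{-2}\le L$.

**Construction.** For the guess $g=2^{-J}$, draw $N=\lceil1200/(g\epsilon^2)\rceil$ uniform points $x_1,\dots,x_N$. For $0\le j\le J$, put $w_j=2^{-j}$ and $N_j=\lceil Nw_j\rceil\le2Nw_j$.

For $j<J$, set $\gamma_j=1$ if $w_j\ge1/L$. Otherwise define $\gamma_j\in(0,1)$ by $w_j^{\gamma_j}=1/L$. Level $j$ consists of $L_j=\lceil2\min\{L,1/w_j\}\rceil$ independent tables with collision probability $k^{\gamma_j}$, each holding the indices $i\le N_j$. Level $J$ is a single table with a constant hash function, holding the indices $i\le N_J$.

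Let $j(x)$ be the first level at which some hash function makes $x$ collide with $y$. We use the estimator of Lemma 8 with $s(x)=N_{j(x)}$. Because the prefixes are nested, an index $i$ is active exactly when it appears in some bin of $y$. The first level where it appears is then $j(x_i)$. So the estimator can be computed by reading the bins of $y$.

**Variance.** Suppose $k_x>0$, and let $j_0\ge0$ be the least integer with $2^{-j_0}\le k_x$. Then $2^{j_0}\le2/k_x$. At a level $j_0\le j<J$, each function causes a collision with probability at least $w_j^{\gamma_j}=\max\{w_j,1/L\}$. The whole level therefore misses $x$ with probability at most $e^{-2}$. Level $J$ never misses. Hence $\Pr[j(x)\ge j_0+t]\le e^{-2t}$, and

$$\mathbb E\,2^{j(x)}\le2^{j_0}\sum_{t\ge0}(2e^{-2})^t\le3/k_x.$$

Lemma 8 bounds the variance by $3\mu/N\le\epsilon^2g\mu/400$, so Lemma 9 applies.

**Resources.** Each level has $O(N)$ entries and there are $O(\lambda)$ levels. Summing over the guesses gives the space and preprocessing bounds.

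Fix $g>\mu/4$. Each level has $O(L)$ tables, and level $J$ contributes $N_J=O(\epsilon^{-2})$ indices. For $j<J$, Jensen's inequality bounds the expected number of indices read by $L_jN_j\mu^{\gamma_j}$. If $\gamma_j=1$, this is $O(Ng)=O(\epsilon^{-2})$. Otherwise write $w_j=\tau^t$, so that $\gamma_j=z^2/t$. Since $g>\tau/4$, the bound is

$$O\big(Lw_j\,\epsilon^{-2}g^{\gamma_j-1}\big)=O\big(L\,\tau^{\,t+z^2/t-2z}\big)=O(L),$$

where we used $t+z^2/t\ge2z$. Summing over $O(\lambda)$ levels and $O(\lambda)$ guesses proves the query bound. ∎

## D Proof of Theorem 3

### D.1 Upper bounds

Random sampling gives $O(1/(\tau\epsilon^2))$. For the other bounds, hash all of $X$ with $m$ functions during preprocessing. After $m$ evaluations at $y$, we know for every $x$ its number $C_x$ of collisions with $y$. This variable is $\mathrm{Binomial}(m,p_x)$, with mean $\nu_x=mp_x$.

Choose a weight $\omega_x>0$ and a baseline $\beta_x$, both functions of $C_x$. Put

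$$U=\operatorname{avg}\omega_x,\qquad V=\operatorname{avg}\frac{(k_x-\beta_x)^2}{\omega_x}.$$

Draw $m$ points with probabilities proportional to $\omega_x$. Output $\operatorname{avg}\beta_x$ plus the sample mean of $U(k_x-\beta_x)/\omega_x$. Given the hash functions, this has mean $\mu$ and variance at most $UV/m$. Applying Markov's inequality to $U$ and $V$ separately, we have $UV\le400\,\mathbb EU\,\mathbb EV$ with probability at least $0.9$. By Chebyshev's inequality, it suffices to ensure

$$\mathbb EU\cdot\mathbb EV/m\le\epsilon^2\mu^2/4000.\tag{6}$$

**Any $M\ge1$.** Take $\beta_x=0$ and $\omega_x=(C_x+1)(C_x+2)$. Then $\mathbb E\omega_x\le\nu_x^2+4\nu_x+2\le3\nu_x^2+4$. The identity

$$\frac{\binom mc}{(c+1)(c+2)}=\frac{\binom{m+2}{c+2}}{(m+1)(m+2)}$$

gives $\mathbb E[1/\omega_x]\le1/\nu_x^2$ whenever $p_x>0$. By (2), $\mathbb EU\le3m^2M^2\mu+4$ and $\mathbb EV\le M^2\mu/m^2$. The left side of (6) is thus at most $3M^4\mu^2/m+4M^2\mu/m^3$. So $m=O\big(M^4/\epsilon^2+(M^2/(\tau\epsilon^2))^{1/3}\big)$ suffices.

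This proves the upper bound in (a). It also proves the one in (b) when $\epsilon\ge\tau^{1/4}$, since then $\epsilon^{-2}\le(\tau\epsilon^2)^{-1/3}$.

**$M=1$ and $\epsilon<\tau^{1/4}$.** Take $\beta_x=(C_x/m)^2$, $\omega_x=C_x+1$ and $m\ge\tau^{-1/2}$, so that $m\sqrt\mu\ge1$. Then $\mathbb EU\le2m\sqrt\mu$.

Dropping subscripts, let $\Delta=C-\nu$. Since $(\nu+C)^2\le2\Delta^2+8C^2$,

$$\frac{(\nu^2-C^2)^2}{C+1}\le2\Delta^4+8C\Delta^2\le6\Delta^4+4C^2.$$

The binomial moments satisfy $\mathbb E\Delta^4\le3\nu^2+\nu$ and $\mathbb EC^2\le\nu^2+\nu$. As $k_x=\nu_x^2/m^2$, we get

$$\mathbb EV\le\frac{22m^2\mu+10m\sqrt\mu}{m^4}\le\frac{32\mu}{m^2}.$$

The left side of (6) is at most $64\mu^{3/2}/m^2$, so $m=O(\tau^{-1/4}\epsilon^{-1})$ suffices.

### D.2 A counting game

There are $K$ groups of $s$ items each. Independently, each group has no marked item with probability $\frac12$, and otherwise has one uniformly random marked item. Let $W$ be the number of marked items, and fix $0\le q\le1/K$. A player has two kinds of moves.

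- A *question* names an item and reveals whether it is marked.
- A *draw* selects at most one group, each with probability $q$, using fresh randomness. It reveals the identity and contents of the selected group.

**Lemma 10.** *Let $K\ge400$. A player who makes at most $\frac1{50}\min\{Ks,1/q\}$ moves estimates $W$ to within $\sqrt K/50$ with probability less than $0.6$.*

*Proof.* Declare a group *open* once it has been drawn, has produced a positive answer, or has had $\lceil s/2\rceil$ of its items questioned. Reveal its contents at that moment. This can only help the player.

The likelihood of a transcript factors over the groups, so the groups remain independent given the transcript. Consider a closed group in which $t<s/2$ items have been questioned. It has a marked item with conditional probability $(s-t)/(2s-t)\in[\frac13,\frac12]$. A new question to it is answered positively with probability $1/(2s-t)\le1/s$.

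With at most $T$ moves, the expected number of open groups is therefore at most $TKq+T/s+2T/s\le4K/50$. With probability at least $0.84$, at least $K/2$ groups remain closed.

Given such a transcript, $W$ is a constant plus a sum of independent Bernoulli variables, with standard deviation $\varsigma\ge\sqrt K/3$. By the Berry–Esseen theorem, its distribution function is within $1/\varsigma$ of that of the corresponding normal law. So $W$ lies in any given interval of length $\sqrt K/25$ with probability at most

$$\frac{\sqrt K}{25\sqrt{2\pi}\,\varsigma}+\frac2\varsigma\le0.05+0.3.$$

The player succeeds with probability at most $0.16+0.35<0.6$. ∎

### D.3 Lower bounds

In each construction we describe $k$ and $H$ on $X\cup\{y\}$, with $k$ symmetric and equal to $1$ on the diagonal. All remaining points of $\mathbb R^d$ share one reserved hash value. They have kernel value $1$ with each other and $0$ with $X\cup\{y\}$, which is consistent with (1).

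We place $y$ uniformly at random in a cube disjoint from $X$. Then, with probability $1$, preprocessing makes no evaluation at $y$. Let $K_\epsilon=\lfloor(150\epsilon)^{-2}\rfloor$, and note that $3\epsilon K\le\sqrt K/50$ whenever $K\le K_\epsilon$. We take $c_0$ small enough that every $K$ used below is at least $400$.

**Lemma 11.** *Let $1\le M\le1/\tau$, $400\le K\le K_\epsilon$ and $F=(M^2K/\tau)^{1/3}$. If $F\ge4K$, then $Q(\tau,\epsilon,M)\ge F/100$.*

*Proof.* Put $s=\lceil F/K\rceil$, $w=\tau(s+1)$ and $q=\sqrt w/M$. Since $F\ge4K$,

$$w\le\tfrac32\,\tau F/K=\tfrac32\,M^2/F^2.$$

As $F^3\ge KM^3$, this gives $w\le1$. It also gives $q\le2/F$, and hence $2Kq\le1$.

Let $X$ consist of the $Ks$ items of the game and $K$ further items, which are known to be marked. Distinct items have kernel value $0$ and fixed, distinct hash values. Set $k(x,y)=w$ for marked $x$, and $k(x,y)=0$ otherwise. A random hash function gives $y$ the value of each marked item with probability $q$. With the remaining probability it gives $y$ a special value. Then (1) holds, and

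$$\mu=\frac{w(K+W)}{K(s+1)}=\tau\Big(1+\frac WK\Big)\in[\tau,2\tau].$$

A kernel value or collision probability involving $y$ can be simulated by one question. A new hash value of $y$ can be simulated by one draw. If the draw selects no group, the simulator picks each of the $K$ known items with probability $q/(1-Kq)$. All other evaluations require no moves.

A $(1\pm\epsilon)$-approximation of $\mu$ determines $W$ to within $2\epsilon K\le\sqrt K/50$. Since $\min\{Ks,1/q\}\ge F/2$, Lemma 10 gives the bound. ∎

**Lemma 12.** *If $2\le M\le\tau^{-1/4}$, then $Q(\tau,\epsilon,M)\ge M^4K_\epsilon/50$.*

*Proof.* Let $X$ be the items of the game with $K=K_\epsilon$, $s=\lceil M^4\rceil$ and $q=0$. With probability $1/M$, the hash function is constant on $X\cup\{y\}$. Otherwise it is a fixed injection on this set. Set $k(x,y)=1$ for marked $x$ and $k(x,y)=M^{-4}$ for unmarked $x$. Distinct items have kernel value $M^{-2}$. Then (1) holds, and

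$$\mu=M^{-4}+(1-M^{-4})\frac W{Ks}\in[M^{-4},2M^{-4}].$$

In particular $\mu\ge\tau$. Every evaluation can be simulated by at most one question. A $(1\pm\epsilon)$-approximation of $\mu$ determines $W$ to within $2\epsilon Ks/(M^4-1)\le3\epsilon K$. Now apply Lemma 10. ∎

**Part (a).** Suppose $2\le M\le\tau^{-1/4}$, and take $K=K_\epsilon$. Lemma 12 gives $\Omega(M^4/\epsilon^2)$. If $F\ge4K$, Lemma 11 gives $\Omega(F)=\Omega((M^2/(\tau\epsilon^2))^{1/3})$. If $F<4K$, this second bound follows from the first. For $M>\tau^{-1/4}$, monotonicity in $M$ gives $Q\ge Q(\tau,\epsilon,\tau^{-1/4})=\Omega(1/(\tau\epsilon^2))$.

**Part (b).** Apply Lemma 11 with $M=1$ and $K=\min\{K_\epsilon,\lfloor1/(8\sqrt\tau)\rfloor\}$. This choice ensures $F\ge4K$, and yields

$$Q(\tau,\epsilon,1)=\Omega\big(\min\{(\tau\epsilon^2)^{-1/3},\tau^{-1/2}\}\big).\tag{7}$$

If $\epsilon\ge\tau^{1/4}$, the right side is $\Omega(\Phi)$. Assume from now on that $\epsilon<\tau^{1/4}$. Then $\Phi=\Theta(\tau^{-1/4}\epsilon^{-1})$, and (7) is $\Omega(\tau^{-1/2})$. Set

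$$K=\Big\lfloor\frac1{4\sqrt\tau}\Big\rfloor,\qquad \ell=\ln\frac1\epsilon,\qquad n^*=\frac1{5\epsilon\sqrt{K\ell}}.$$

If $n^*<1$, then $\Phi=O(\tau^{-1/2}\sqrt\ell)$ and (7) suffices. Otherwise let $n$ be the largest power of two not exceeding $n^*$. Put $D=Kn$ and $\Lambda=\sqrt{6n\ell}\ge2$. Then $D\le\epsilon^{-2}$ and $D=\Omega(\Phi/\sqrt\ell)$.

We use the Gap-Hamming lower bound [CR12]. *Suppose Alice holds $a\in\{\pm1\}^D$ and Bob holds $b\in\{\pm1\}^D$. Any public-coin protocol that distinguishes $\langle a,b\rangle\ge2\sqrt D$ from $\langle a,b\rangle\le-2\sqrt D$, with a constant success probability above $\frac12$, communicates $\Omega(D)$ bits.*

Split $a$ and $b$ into blocks $a_j,b_j\in\{\pm1\}^n$ for $j\in[K]$. Let $v_1,\dots,v_n$ be the rows of an $n\times n$ Hadamard matrix. The players multiply their inputs coordinatewise by the same public random signs. This preserves $\langle a,b\rangle$ and makes $a$ uniform. By Hoeffding's inequality, $|\langle a_j,v_t\rangle|\le\Lambda$ for all $j,t$, except with probability at most $2D\epsilon^3\le0.01$. If this condition fails, Alice says so and the protocol gives up.

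Let $X=\{x_{j,i}:j\in[K],\,i\in[n]\}$. To draw a hash function, choose $J\in[K]$ and $t\in[n]$ uniformly. Then choose a sign $\xi$ with conditional mean $\langle a_J,v_t\rangle/\Lambda$, and set

$$h(x_{j,i})=(j,\ b_{j,i}v_{t,i}),\qquad h(y)=(J,\xi).$$

Let $k$ be the square of the collision probability, so that (1) holds with $M=1$. The columns of the Hadamard matrix are orthogonal, so $\mathbb E_t[v_{t,i}\langle a_j,v_t\rangle]=a_{j,i}$. Therefore

$$\Pr[h(x_{j,i})=h(y)]=\frac{1+a_{j,i}b_{j,i}/\Lambda}{2K},\qquad \mu=\frac1{4K^2}\Big(1+\frac1{\Lambda^2}+\frac{2\langle a,b\rangle}{\Lambda D}\Big).$$

Since $\Lambda\ge2$, we have $\tau\le\frac1{16K^2}\le\mu\le\frac9{16K^2}$. A $(1\pm\epsilon)$-approximation of $\mu$ thus determines $\langle a,b\rangle$ to within

$$\tfrac98\,\epsilon\Lambda D=\tfrac98\sqrt6\;\epsilon n\sqrt{K\ell}\cdot\sqrt D<\sqrt D.$$

Bob simulates the data structure, drawing $(J,t)$ for each hash function himself. He can answer every evaluation that does not involve $y$. For a kernel value or collision probability of $(x_{j,i},y)$, he sends $(j,i)$ and Alice returns $a_{j,i}$. For a new hash value of $y$, he sends $(J,t)$, and Alice samples and returns $\xi$.

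Each evaluation made by the query costs $O(\log D)=O(\ell)$ bits, and the protocol succeeds with probability above $0.6$. Hence

$$Q(\tau,\epsilon,1)=\Omega(D/\ell)=\Omega(\Phi/\ell^{3/2}).\qquad∎$$
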